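\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\s}{\mathbf s}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Typical neuronal sequences with generic pairwise biases}
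\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias matrix of a neuronal sequence records how strongly each neuron tends to fire before each other neuron. When Roth introduced it, he asked which sequences share a given bias matrix, and he suggested viewing a sequence as the noisy output of a network with pairwise preferences. We make this picture a theorem for long sequences on a fixed number $n$ of neurons, for all obtainable firing rates and biases outside a relatively closed set of measure zero.

For such data there is a unique firing profile of maximal entropy, and it is a trajectory of a Lotka--Volterra network with skew-symmetric weights (Theorem~\ref{thm:network}). Subject to the obvious integrality conditions, we give an asymptotic formula, including the constant, for the number of sequences of length $N$ with exactly these rates and biases. A uniformly random one follows the trajectory to within order $\sqrt N$ spikes (Theorem~\ref{thm:count}). This extends the asymptotic count of partitions inside a rectangle to generic 2-binomial classes over any fixed alphabet. For $n\ge3$, uniqueness fails at some interior points. Finally, we prove a sharp lower bound, valid for all obtainable data, on the entropy cost of the cyclic part of a bias matrix (Theorem~\ref{thm:cost}).
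\end{abstract}

\section{Order information in neuronal activity}

\subsection{Sequences and circuits}

As a rat runs along a track, the place cells of its hippocampus \cite{OD} become active one after another, and similar orders reappear on a much shorter timescale when the animal pauses \cite{DB}. To compare such events, Roth \cite{Roth} discarded the spike times and summarized the remaining list of spikes by its \emph{bias matrix}, which has one entry for each pair of neurons.

The value of such a summary depends on what it leaves undetermined. Roth posed the problem of describing the sequences that have a given bias matrix \cite[\S3.2]{Roth}. He introduced higher-order biases because pairwise biases can fail to separate two sequences \cite[\S2.4]{Roth}. He also proposed that the biases reflect an underlying network, and he sought a description of bias matrices that does not refer to individual sequences \cite[\S\S3.3--3.4]{Roth}. No network model was derived there. We will see that one emerges from counting alone, and that it addresses all of these issues for long sequences with generic biases.

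\subsection{Sequences with common biases}

In combinatorics on words, sequences with the same spike counts and biases are called \emph{2-binomially equivalent} \cite{RS,LRR}. With two neurons, a class is the set of partitions of a given integer that fit inside a given rectangle. Tak\'acs \cite{Tak} counted these near zero bias, Petrov \cite{Pet} found their limit shape, and Melczer, Panova and Pemantle \cite{MPP} obtained sharp asymptotics at every bias in $(-1,1)$. The last result is the closest predecessor of ours. Its proof uses the fact that, for two letters, the constraints are linear.

With three or more neurons the constraints are quadratic. The set of obtainable biases is no longer convex, as Trybu{\l}a's work on three random variables shows \cite{Try}. Local limit theorems on nilpotent groups \cite{DH,BB} handle quadratic constraints for identically distributed letters, and so concern biases that tend to zero. For biases of constant size, the natural tools are word limits \cite{HKP} and entropy maximization, as developed for permutations in \cite{KKRW} and for binary words by Kenyon \cite{Ken}. Kenyon asks what happens over larger alphabets, whether the entropy is analytic, and whether its maximizer is unique \cite[\S8]{Ken}.

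A related Gibbs measure on three-letter words is the ABC model of statistical physics \cite{CDE,Ayy,BLS}. There the interaction strengths are prescribed instead of the biases, and the Euler--Lagrange equations are known to be of Lotka--Volterra type. The form of the equations below is therefore expected. The difficulty is to show that prescribed biases select one solution, and to count the sequences having exactly those biases.

\subsection{Summary of paper}

Section~\ref{sec:desc} introduces firing profiles and networks. Section~\ref{sec:network} shows that, on an open set of obtainable rates and biases of full measure, the entropy is analytic and has a unique maximizer, which is a network trajectory. The main new idea is that randomly relabeling a small fraction of the spikes gives the entropy a monotonicity property, which takes the place of concavity. Section~\ref{sec:count} counts the sequences with given data in this open set and describes a typical one. Section~\ref{sec:cyclic} shows that the exceptional set cannot be removed when $n\ge3$, and it bounds the entropy cost of cyclic biases. Together these results answer the uniqueness and analyticity questions for the full list of patterns of length at most two, over three or more letters: both properties hold almost everywhere, and both fail at some interior points.

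In all asymptotic statements, $n$ is fixed and the number of spikes tends to infinity. We make no claim about short sequences, or about the anatomical meaning of the network weights.

\section{Descriptions of long sequences}\label{sec:desc}

\subsection{Pairwise biases}

Fix $n\ge2$. A \emph{sequence} is a list $\s=(s_1,\dots,s_N)$ of neurons from $[n]$. Let $c_i$ be the number of spikes of neuron $i$, and let $c_{ij}$ be the number of pairs $k<l$ with $s_k=i$ and $s_l=j$. When every neuron spikes, the \emph{firing rates} and \emph{skew biases} of \cite{Roth} are
\[
\rho_i=\frac{c_i}{N},\qquad \beta_{ij}=\frac{c_{ij}-c_{ji}}{c_ic_j}.
\]
It is convenient to weight the biases by the rates and to work with
\[
\Omega_{ij}=\tfrac12\rho_i\rho_j\beta_{ij}=N^{-2}\bigl(c_{ij}-\tfrac12c_ic_j\bigr)\qquad(i\ne j).
\]
We call $g=(\rho,\Omega)$ the \emph{data} of $\s$. Let $\cX$ be the set of all pairs consisting of a positive probability vector and a skew-symmetric matrix. The coordinates $\rho_i$ $(i<n)$ and $\Omega_{ij}$ $(i<j)$ identify $\cX$ with an open subset of $\R^d$, where $d=n-1+\binom n2$.

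\begin{definition}
The set $\cO$ of \emph{obtainable} data is the closure in $\cX$ of the set of data of sequences. The \emph{fiber} $\cF_N(g)$ is the set of sequences of length $N$ with data $g$. A point $g$ is \emph{$N$-admissible} if all $N\rho_i$ and all $N^2(\Omega_{ij}+\frac12\rho_i\rho_j)$ with $i<j$ are integers.
\end{definition}

Admissibility just says that the prescribed counts $c_i$ and $c_{ij}$ are integers. Repeating each spike of one neuron a fixed number of times changes the rates and preserves the biases. Hence obtainability depends only on $[\beta_{ij}]$.

\subsection{Firing profiles}

For $y,z\in\R^n$ and skew-symmetric $W,\Omega$, put
\[
y\wedge z=\tfrac12(yz^\top-zy^\top),\qquad \ip{W,\Omega}=\sum_{i<j}w_{ij}\Omega_{ij},
\]
so that $\ip{W,y\wedge z}=\frac12y^\top Wz$. For an integrable $v:[0,1]\to\R^n$, put
\[
\Omega(v)=\iint_{t<t'}v(t)\wedge v(t')\,dt\,dt'.
\]
Unmarked integrals are over $[0,1]$, and logarithms of vectors are taken entrywise.

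\begin{definition}
A \emph{profile} is a measurable map $u$ from $[0,1]$ to the probability vectors in $\R^n$, considered up to null sets. Its \emph{data} and \emph{entropy} are
\[
\Psi(u)=\Bigl(\int u,\ \Omega(u)\Bigr),\qquad H(u)=-\int u\cdot\log u.
\]
We write $x(t)=\int_0^tu$ for its primitive.
\end{definition}

A sequence $\s$ has the profile $u_\s$ that equals the basis vector $e_{s_k}$ on the \emph{cell} $(\frac{k-1}N,\frac kN]$, and $\Psi(u_\s)$ is exactly the data of $\s$.

Profiles form a compact space under weak-$*$ convergence, which is the same as uniform convergence of primitives. The profiles $u_\s$ are dense, by the law of large numbers. The map $\Psi$ is continuous because $\Omega(u)=\int x\wedge u$. The entropy is upper semicontinuous because it is concave and $L^1$-continuous. Thus $\cO$ consists of the data of profiles with positive rates, and for $g\in\cO$ the maximum
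\[
S(g)=\max\{H(u):\Psi(u)=g\}
\]
is attained. A profile attaining it is \emph{optimal}. We set $S=-1$ on $\cX\setminus\cO$.

We will often use the exact expansion
\begin{equation}\label{eq:expand}
\Psi(u+v)=\Psi(u)+Lv+(0,\Omega(v)),\qquad Lv=\Bigl(\int v,\ \int(2x-\rho)\wedge v\Bigr).
\end{equation}
Here $\rho=\int u$, and $v$ takes values in $\cT=\{y\in\R^n:\sum_iy_i=0\}$. We regard $Lv$ as an element of $\R^d$.

\begin{lemma}\label{lem:pad}
\begin{enumerate}
\item Every $g\in\cX$ with all $|\beta_{ij}|\le1/(2(n-1)^2)$ is obtainable.
\item If $g\in\cO$ and $0<\eps<1$, there is a nonempty open set $U\subseteq\cO$, within distance $O(\eps)$ of $g$, on which $S\ge(1-\eps)S(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in \cite{Roth}, we perturb a palindrome. Give each pair $i<j$ two intervals of length $(\rho_i+\rho_j)/(2(n-1))$, placed symmetrically about $\frac12$. Fill each with runs in the order $i,j,i$, so that $i$ and $j$ receive total lengths $\rho_i/(2(n-1))$ and $\rho_j/(2(n-1))$. The contributions to $\Omega$ from pairs of distinct intervals cancel by symmetry. Sliding the two runs of $j$ moves $\beta_{ij}$ through the stated range and changes no other bias. This proves (1).

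For (2), compress an optimal profile for $g$ into $[0,1-\eps]$, and follow it by a compressed profile with data $(\rho',\Omega')$. The result has entropy at least $(1-\eps)S(g)$ and data
\[
\bigl((1-\eps)\rho+\eps\rho',\ (1-\eps)^2\Omega+\eps(1-\eps)\rho\wedge\rho'+\eps^2\Omega'\bigr).
\]
This is an invertible affine function of $(\rho',\Omega')$, which ranges over an open set by (1).
\end{proof}

\subsection{Recurrent networks}

\begin{definition}
A \emph{network} is a pair $\theta=(a,W)\in\R^d$, where $a\in\R^n$ has $a_n=0$ and $W$ is skew-symmetric. Let $\sigma(h)_j=e^{h_j}/\sum_ie^{h_i}$. The \emph{trajectory} $u^\theta$ is the profile determined by
\begin{equation}\label{eq:net}
u=\dot x=\sigma(a+W^\top x),\qquad x(0)=0.
\end{equation}
We write $\Phi(\theta)=\Psi(u^\theta)$.
\end{definition}

The trajectory is positive and is jointly analytic in $t$ and $\theta$. Since $u^\top Wu=0$, equation \eqref{eq:net} is equivalent to the Lotka--Volterra system
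\begin{equation}\label{eq:LV}
\dot u_j=u_j\sum_iu_iw_{ij},\qquad u(0)=\sigma(a).
\end{equation}
When $w_{ij}>0$, neuron $i$ excites neuron $j$, and $j$ inhibits $i$ with equal strength.

\begin{example}\label{ex:two}
For $n=2$ we have $u_1(t)=1/(1+e^{w_{12}t-a_1})$, which gives the known limit shape of partitions in a rectangle. At $W=0$, a variation $(a',w')$ of the parameters changes $u_1$ by $v_1=\rho_1\rho_2(a'-w't)$. It changes $\rho_1$ by $\int v_1$ and $\Omega_{12}$ by $\int(\frac12-t)v_1$. Thus $\det D\Phi=(\rho_1\rho_2)^2/12$ there.
\end{example}

\section{The network of a bias matrix}\label{sec:network}

Networks and data have the same number of parameters, which suggests the following question.

\begin{question}
Do the rates and biases single out a network?
\end{question}

Lagrange multipliers alone do not settle this. An optimal profile may leave some neurons silent for a while, the constraints may be degenerate at it, and several profiles may tie. We show that these things almost never happen.

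\begin{theorem}\label{thm:network}
For each $n\ge2$ there is an open set $\cR\subseteq\cX$, contained and dense in $\cO$, such that $\cO\setminus\cR$ has Lebesgue measure zero and the following hold.
\begin{enumerate}
\item Each $g\in\cR$ has exactly one optimal profile. It is the trajectory of exactly one network $\theta(g)=(a,W)$.
\item The functions $\theta$ and $S$ are real analytic on $\cR$, and $\partial S/\partial\Omega_{ij}=-w_{ij}$.
\item The Jacobian $J(g)=\det D\Phi(\theta(g))$ is nonzero on $\cR$.
\end{enumerate}
In particular, $\cO$ is the closure in $\cX$ of the set of data of networks.
\end{theorem}

Other networks, of smaller entropy, may have the same data. The proof of the theorem needs three lemmas.

\subsection{Relabeling spikes}

Suppose that each spike of neuron $j$ is reassigned to neuron $i$ with probability $M_{ij}$. A profile $u$ becomes $Mu$, and its data $g$ becomes
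\[
M\cdot g=(M\rho,\ M\Omega M^\top).
\]
The new data depends only on the old data. We can therefore move an optimal profile in a controlled way without knowing anything about it.

To see which directions are available, write
\begin{equation}\label{eq:split}
\Omega=\Omega^\circ+\rho\wedge\mu,\qquad \mu=-2\Omega\one\in\cT.
\end{equation}
Then $\Omega^\circ\one=0$, that is, $\Omega^\circ\in\Lambda^2\cT$. Call $g$ \emph{spanning} if $\mu\ne0$ and $\mu$ together with the columns of $\Omega^\circ$ spans $\cT$. Such points exist, because an element of $\Lambda^2\cT$ can have rank at least $\dim\cT-1$. The remaining points form a proper algebraic subset of $\cX$, which is null. The next lemma is a version of the classical fact that $GL(\cT)$ has an open orbit on $\cT\oplus\Lambda^2\cT$; see \cite{SK} for the general theory.

\begin{lemma}\label{lem:orbit}
If $g$ is spanning, then the map $X\mapsto(I+X)\cdot g$, defined on matrices with zero column sums, has surjective derivative at $X=0$.
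\end{lemma}

\begin{proof}
Such an $X$ is an arbitrary linear map $\R^n\to\cT$. In the coordinates $(\rho,\mu,\Omega^\circ)$ the derivative is
\[
X\mapsto(X\rho,\ X\mu,\ X\Omega^\circ+\Omega^\circ X^\top).
\]
Since $\R^n=\R\rho\oplus\cT$, we may choose $X\rho$ and $X|_\cT$ independently. Write $\Omega^\circ=\sum_ky_k\wedge z_k$, where the $y_k$ and $z_k$ form a basis of its column space. The last component is then $\sum_k(Xy_k\wedge z_k+y_k\wedge Xz_k)$. We use the fact that $\cT'\wedge\cT=\Lambda^2\cT$ for every hyperplane $\cT'$ of $\cT$.

If $\mu$ lies outside the column space, then that space is a hyperplane of $\cT$. The vectors $X\mu$, $Xy_k$ and $Xz_k$ can be chosen freely, and surjectivity follows.

Otherwise the column space is $\cT$, and we may choose the symplectic basis with $y_1=\mu$. After prescribing $Xy_1$, we can still add any element of $\cT'\wedge\cT$ to the last component, where $\cT'$ is spanned by all basis vectors except $z_1$. Again the derivative is surjective.
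\end{proof}

We will use the following theorem \cite{CC}: a real function on an open box in $\R^d$ that is nondecreasing in each coordinate is Fr\'echet differentiable almost everywhere.

\begin{lemma}\label{lem:diff}
The function $S$ is differentiable almost everywhere on $\cX$.
\end{lemma}

\begin{proof}
It suffices to work near a spanning point $g_0$. Among matrices with zero column sums, those with positive off-diagonal entries form an open cone. By Lemma~\ref{lem:orbit}, we can choose $X_1,\dots,X_d$ in this cone whose images under the derivative form a basis of $\R^d$. Use linear coordinates with respect to that basis, and put $M(y)=I+\sum_ky_kX_k$.

By the implicit function theorem, for $g,g'$ near $g_0$ the equation $M(y)\cdot g=g'$ has a solution
\[
y=(g'-g)+o(|g'-g|)\qquad\text{as }g,g'\to g_0.
\]
Suppose that $z=g'-g$ lies in the open cone $\{\min_kz_k>\frac12\max_kz_k\}$. If $g$ and $g'$ are close enough to $g_0$, then every $y_k$ is positive. Hence $M(y)=(1-\tau)I+\tau M'$, where $M'$ is column-stochastic and $0<\tau\le C\sum_kz_k<1$.

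If $g\in\cO$ has optimal profile $u$, then $M(y)u$ is a profile with data $g'$. By concavity, its entropy is at least $(1-\tau)H(u)\ge H(u)-\tau\log n$. Therefore
\[
S(g')\ge S(g)-C\log n\sum_k(g'_k-g_k).
\]
This also holds if $g\notin\cO$, since then $S(g)=-1$. So $S$ plus a linear function is nondecreasing along an open cone of directions. Apply the quoted theorem on a small box around $g_0$ whose edge directions lie in this cone.
\end{proof}

\subsection{Regular points}

A point of $\cO$ at which $S$ is differentiable is interior to $\cO$, because $S\ge0$ on $\cO$ and $S=-1$ elsewhere. At such a point the derivative of $S$ supplies a Lagrange multiplier. This principle is familiar from optimal control; compare \cite{Agr}.

\begin{lemma}\label{lem:EL}
Suppose that $S$ is differentiable at $g\in\cO$, with gradient $-(\lambda,W)$, where $\lambda_n=0$. Define $\theta(g)=(a,W)$ by $a\equiv\lambda-\frac12W^\top\rho$ modulo $\R\one$. Then $u^{\theta(g)}$ is the only optimal profile for $g$.
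\end{lemma}

\begin{proof}
Let $u$ be optimal, with primitive $x$, and put $\tilde u=\sigma(a+W^\top x)$. For every $\cT$-valued $v$,
\begin{equation}\label{eq:mult}
(\lambda,W)\cdot Lv=\int\bigl(\lambda+W^\top(x-\tfrac12\rho)\bigr)\cdot v=\int v\cdot\log\tilde u.
\end{equation}
Take $v=\tilde u-u$. Concavity, \eqref{eq:expand} and \eqref{eq:mult} give, as $\eps\downarrow0$,
\[
H(u)+\eps\bigl(H(\tilde u)-H(u)\bigr)\le H(u+\eps v)\le S(\Psi(u+\eps v))=H(u)-\eps\int v\cdot\log\tilde u+o(\eps).
\]
Comparing the terms of order $\eps$ gives $\int u\cdot(\log u-\log\tilde u)\le0$. This is a relative entropy, so $u=\tilde u$ almost everywhere. Thus $u$ solves \eqref{eq:net}.
\end{proof}

\begin{definition}
A point $g\in\cO$ is \emph{regular} if $S$ is differentiable at $g$ and $D\Phi(\theta(g))$ is invertible. The set of regular points is $\cR$.
\end{definition}

The optimal profile $u$ of a regular point has the following property.
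\begin{equation}\label{eq:ND}
\text{If $\Theta\ne0$ is skew-symmetric, then $\Theta u$ does not vanish identically on any interval.}
\end{equation}
Indeed, otherwise $\Theta u\equiv0$ by analyticity. All networks $(a,W+\eps\Theta)$ would then have trajectory $u$, and $D\Phi$ would be singular.

\begin{proof}[Proof of Theorem~\ref{thm:network}]
At every point of $\cO$ where $S$ is differentiable, $\Phi(\theta(g))=g$. The critical values of $\Phi$ form a null set by Sard's theorem. Hence $\cO\setminus\cR$ is null by Lemma~\ref{lem:diff}, and $\cR$ is dense in $\cO$ by Lemma~\ref{lem:pad}. Statement (1) follows from Lemma~\ref{lem:EL}, because \eqref{eq:LV} and \eqref{eq:ND} show that the trajectory determines the network. Statement (3) and the formula for $\partial S/\partial\Omega_{ij}$ hold by definition. It remains to prove openness and analyticity.

Let $g$ be regular, with optimal profile $u$. Suppose that $S$ is differentiable at points $g_k\to g$, with optimal profiles $u_k$ and networks $(a_k,W_k)$. We claim that $(a_k,W_k)\to\theta(g)$.

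Since $S(g_k)\to S(g)$, every weak-$*$ limit point of $(u_k)$ is optimal for $g$ and so equals $u$. Consequently
\[
\int u_k\cdot(\log u_k-\log u)=-S(g_k)-\int u_k\cdot\log u\longrightarrow0.
\]
By Pinsker's inequality $u_k\to u$ in $L^1$. Every subsequence thus has a further subsequence that converges almost everywhere. By \eqref{eq:ND}, there are finitely many points of convergence $t_0,\dots,t_r$ for which the map $\Theta\mapsto\bigl(\Theta(x(t_l)-x(t_0))\bigr)_l$ is injective on skew-symmetric matrices. Now
\[
\log u_k(t_l)-\log u_k(t_0)=W_k^\top\bigl(x_k(t_l)-x_k(t_0)\bigr),
\]
and $x_k\to x$ uniformly. It follows that $W_k\to W$. Then $\log u_k(0)=\log u_k(t_0)-W_k^\top x_k(t_0)$ converges to $\log u(0)$, which proves the claim.

Let $\Phi^{-1}$ be the analytic local inverse with $\Phi^{-1}(g)=\theta(g)$, and put $\tilde S(g')=H(u^{\Phi^{-1}(g')})$. By the claim, $\theta=\Phi^{-1}$ and $S=\tilde S$ at every point of differentiability near $g$. So $S=\tilde S$ almost everywhere near $g$. Lemma~\ref{lem:pad}(2) then gives $S\le\tilde S$ at every point near $g$, and $S\ge\tilde S$ holds by definition. Therefore $S$ is analytic near $g$, all nearby points are regular, and $\theta=\Phi^{-1}$ there.
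\end{proof}

\subsection{Stability of the optimal profile}

To count sequences, we need to know that the maximum is nondegenerate. Let $g$ be regular, with optimal profile $u$ and weights $W$. Let $\cH$ be the space of square-integrable $\cT$-valued functions, with
\[
\ip{v,v'}_u=\int\sum_i\frac{v_iv_i'}{u_i}.
\]
Put $\Sigma(t)=\operatorname{diag}u(t)-u(t)u(t)^\top$, so that $\ip{\Sigma h,v}_u=\int h\cdot v$ for $v\in\cH$. The adjoint of $L:\cH\to\R^d$ is
\[
L^*(\lambda',W')=\Sigma\bigl(\lambda'+W'^\top(x-\tfrac12\rho)\bigr).
\]
Define the Volterra operator
\[
(Vv)(t)=\Sigma(t)W^\top\int_0^tv.
\]
It is compact, and $I-\kappa V$ is invertible for every real $\kappa$. We have $\ip{v,Vv}_u=2\ip{W,\Omega(v)}$. Integration by parts shows that the form $\ip{v',Vv}_u$ is symmetric on functions with integral zero, and in particular on $\ker L$.

\begin{lemma}\label{lem:stable}
At a regular point, $J(g)=\det\bigl(L(I-V)^{-1}L^*\bigr)$. Moreover, there are $\eta\in(0,1)$ and $C$ such that
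\begin{equation}\label{eq:stable}
\ip{W,\Omega(v)}\le\tfrac12(1-\eta)\|v\|_u^2+C|Lv|^2\qquad(v\in\cH).
\end{equation}
The constants can be chosen locally uniformly in $g$.
\end{lemma}

\begin{proof}
By \eqref{eq:net}, the derivative $v$ of the trajectory in the direction $(a',W')$ satisfies $v=Vv+\Sigma(a'+W'^\top x)$. The last term is $L^*(\lambda',W')$, where $\lambda'\equiv a'+\frac12W'^\top\rho$. The change of variables $(a',W')\mapsto(\lambda',W')$ has determinant one, which gives the formula for $J$. In particular, $L$ is surjective.

Let $v\in\ker L$ be bounded. By \eqref{eq:mult} and \eqref{eq:expand},
\[
H(u+\eps v)=S(g)-\tfrac12\eps^2\|v\|_u^2+o(\eps^2),\qquad S(\Psi(u+\eps v))=S(g)-\eps^2\ip{W,\Omega(v)}+o(\eps^2).
\]
Bounded functions are dense in $\ker L$, so the symmetric form $\ip{v,(I-V)v}_u$ is nonnegative there. If it vanishes at $v\in\ker L$, then $(I-V)v$ is orthogonal to $\ker L$ and equals $L^*z$ for some $z$. Thus $L(I-V)^{-1}L^*z=0$, which forces $z=0$ and $v=0$.

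Since $V$ is compact, the form is therefore bounded below on $\ker L$ by a positive multiple of $\|v\|_u^2$. The component of a general $v$ orthogonal to $\ker L$ has norm at most $C|Lv|$, and \eqref{eq:stable} follows. Each form in \eqref{eq:stable} depends norm-continuously on $g$, so the inequality persists nearby with a smaller $\eta$.
\end{proof}

\section{Counting sequences}\label{sec:count}

We now return from profiles to finite sequences.

\begin{question}
How many sequences have exactly the prescribed rates and biases, and what do they look like?
\end{question}

\begin{theorem}\label{thm:count}
Fix $n\ge2$ and a compact set $\mathcal C\subseteq\cR$. Put $d=n-1+\binom n2$ and $D=n-1+3\binom n2$. Then $J>0$ on $\mathcal C$, and the following hold for $N$-admissible $g\in\mathcal C$.
\begin{enumerate}
\item Uniformly in $g$, as $N\to\infty$,
\[
|\cF_N(g)|=(1+o(1))\,\frac{e^{NS(g)}}{\sqrt{(2\pi)^d\,J(g)\,N^D}}.
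\]
\item There are $C,c>0$, depending only on $\mathcal C$, such that for large $N$ and all $y\ge0$, the proportion of $\s\in\cF_N(g)$ with
\[
\max_{k\le N}\ \Bigl|\sum_{l\le k}e_{s_l}-N\int_0^{k/N}u^{\theta(g)}\Bigr|>y\sqrt N
\]
is at most $Ce^{-cy^2}$.
\end{enumerate}
\end{theorem}

For large $N$, integrality is thus the only obstruction to realizing a point of $\mathcal C$ exactly. The weights also acquire a combinatorial meaning. Raising the prescribed $c_{ij}$ by $N$, and lowering $c_{ji}$ by $N$, multiplies the size of the fiber by $e^{-w_{ij}}+o(1)$.

\begin{example}
Let $n=2$ and $\beta_{12}=0$. Near such a point, $S$ lies between the smooth functions $H(u^{\Phi^{-1}(g)})$ and $H(\rho)$, which agree at the point. By Example~\ref{ex:two} the point is regular. The theorem gives $|\cF_N|\sim\sqrt3\,e^{NH(\rho)}/(\pi\rho_1\rho_2N^2)$, in agreement with \cite{Tak,MPP}.
\end{example}

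For distinct neurons $i_1,\dots,i_r$, the \emph{higher-order bias} $b_{i_1\cdots i_r}(\s)$ of \cite{Roth} is the number of subsequences equal to $i_1\cdots i_r$, divided by $c_{i_1}\cdots c_{i_r}$. For a typical long sequence with regular data, it can be computed from the rates and pairwise biases.

\begin{corollary}
In the setting of Theorem~\ref{thm:count}, let $u=u^{\theta(g)}$. All but a proportion $Ce^{-cy^2}$ of the sequences in $\cF_N(g)$ satisfy, for every list of distinct neurons,
\[
b_{i_1\cdots i_r}(\s)=\int_{t_1<\dots<t_r}\prod_{l=1}^r\frac{u_{i_l}(t_l)}{\rho_{i_l}}\,dt+O\Bigl(\frac{1+y}{\sqrt N}\Bigr).
\]
\end{corollary}

\begin{proof}
The formula is exact with $u_\s$ in place of $u$. Replace the factors one at a time, and integrate first in the variable of the factor being replaced. Each replacement changes the result by at most a constant times the uniform distance between the two primitives.
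\end{proof}

The rest of this section proves Theorem~\ref{thm:count}. By compactness, it suffices to work along a sequence $N\to\infty$ with admissible points $g=g_N$ converging to a regular point $g_\infty$. We suppress the dependence of $u$, $W$, $L$ and $\cF=\cF_N(g)$ on $N$. The profiles $u$ converge smoothly and are bounded away from zero. Constants $C,c>0$ do not depend on $N$. They depend on the parameter $K$ introduced below only when a subscript says so.

\subsection{Independent spikes}

As in \cite{MPP}, we compare the fiber with a product measure. Under $\PP$, the spikes $s_k$ are independent, and the law $p_k$ of $s_k$ is the average of $u$ over the $k$th cell. Put
\[
\zeta_k=e_{s_k}-p_k,\qquad v=u_\s-u,\qquad \xi(t)=\int_0^tv,\qquad Z=N\ip{W,\Omega(v)}.
\]
By \eqref{eq:expand},
\begin{equation}\label{eq:fiber}
\s\in\cF\iff Lv=-(0,\Omega(v)).
\end{equation}
The vector $\log p_k$ differs from the cell average of $\log u$ by $O(N^{-2})$. For $\s\in\cF$, equations \eqref{eq:mult} and \eqref{eq:fiber} therefore give
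\[
\log\PP(\s)=N\int u_\s\cdot\log u+O(N^{-1})=-NS(g)-Z+O(N^{-1}).
\]
Hence
\begin{equation}\label{eq:tilt}
|\mathcal A|=(1+O(N^{-1}))\,e^{NS(g)}\,\E[e^Z;\mathcal A]\qquad\text{for all }\mathcal A\subseteq\cF.
\end{equation}
When $n=2$, the variable $Z$ vanishes. In general we must control the weight $e^Z$, and our only bound on it is Lemma~\ref{lem:stable}. We begin by discarding sequences far from the trajectory. Let $\cF^\delta=\{\s\in\cF:\|\xi\|_\infty\le\delta\}$.

\begin{lemma}\label{lem:local}
For each $\delta>0$ there is $c_\delta>0$ such that $|\cF\setminus\cF^\delta|\le e^{N(S(g)-c_\delta)}$ for large $N$.
\end{lemma}

\begin{proof}
Cut $[N]$ into $O(\sqrt N)$ intervals of length $O(\sqrt N)$, and classify sequences by their spike counts in each interval. There are $e^{o(N)}$ classes. By the usual bound on multinomial coefficients, the class of $\s$ has at most $e^{NH(\bar u_\s)}$ members, where $\bar u_\s$ is $u_\s$ averaged over each interval.

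If the lemma fails, then along a subsequence there are $\s\in\cF\setminus\cF^\delta$ with $H(\bar u_\s)\ge S(g_\infty)-o(1)$. The profiles $u_\s$ and $\bar u_\s$ have a common weak-$*$ limit point. It is optimal for $g_\infty$, yet its primitive is at distance at least $\delta$ from that of $u^{\theta(g_\infty)}$. This contradicts Theorem~\ref{thm:network}.
\end{proof}

Fix $K\ge2$, and always take $N$ large in terms of $K$. Cut $[0,1]$ at the points $\lfloor bN/K\rfloor/N$ into \emph{windows} $I_1,\dots,I_K$. Let $v_b$ equal $v$ on $I_b$ and zero elsewhere, and let $\bar v$ be $v$ averaged over each window. Put
\[
Y_b=\sqrt N\int v_b,\qquad r_b=\sup_t\Bigl|\int_0^tv_b\Bigr|,\qquad R_b=NK\bigl(r_b^2+|\Omega(v_b)|\bigr).
\]
Variables belonging to different windows are independent, and
\begin{equation}\label{eq:chen}
\Omega(v)=\Omega(\bar v)+\sum_b\Omega(v_b),\qquad N\Omega(\bar v)=\sum_{b<b'}Y_b\wedge Y_{b'}.
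\end{equation}

\begin{lemma}\label{lem:moments}
There is $\eps_0>0$, independent of $K$, such that $\E e^{\eps_0R_b}\le C$. Also, $\E\bigl|N\sum_{b\in\mathcal B}\Omega(v_b)\bigr|\le CK^{-1/2}$ for every $\mathcal B\subseteq[K]$.
\end{lemma}

\begin{proof}
A window contains $m\asymp N/K$ cells. On each cell $v$ is constant up to $O(N^{-1})$. With sums running over the cells of the window, it follows that
\[
\Omega(v_b)=N^{-2}\sum_{k<l}\zeta_k\wedge\zeta_l+O(mN^{-3}).
\]
The terms $\zeta_k\wedge\zeta_l$ are bounded and mutually orthogonal in $L^2(\PP)$. All windows together contain $O(N^2/K)$ of them, which proves the second claim.

Let $\zeta^*$ be the largest norm of an initial partial sum of the $\zeta_k$ in the window. Then $Nr_b\le\zeta^*+2$, and Hoeffding's maximal inequality gives $\E\exp(c\zeta^{*2}/m)\le C$. Each entry $A$ of $\sum_{k<l}\zeta_k\wedge\zeta_l$ is the endpoint of a martingale whose $l$th increment is bounded by the predictable quantity $C|\sum_{k<l}\zeta_k|$. By Hoeffding's lemma, $\E\exp(2\tau A-C\tau^2m\zeta^{*2})\le1$. The Cauchy--Schwarz inequality now gives $\E e^{\tau A}\le C$ for $|\tau|\le c/m$. H\"older's inequality combines these bounds into the first claim.
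\end{proof}

\subsection{A local limit theorem}

Because the $p_k$ are bounded away from zero,
\begin{equation}\label{eq:char}
|\E e^{\ii\alpha\cdot e_{s_k}}|\le e^{-c|\alpha|^2}\qquad\text{for }\alpha\in[-4,4]^{n-1}\times\{0\}.
\end{equation}
By Fourier inversion, the count vector of any $m$ of the spikes takes each value with probability at most $Cm^{-(n-1)/2}$. The next lemma gives the corresponding bound for the biases, using the randomness of just one window. Obtaining Fourier decay by rearranging spikes inside blocks is in the spirit of Diaconis and Hough \cite{DH}.

\begin{lemma}\label{lem:smooth}
Let $\cG$ be generated by the spikes outside one window. For every skew-symmetric $\Theta$ with entries in $[-\pi,\pi]$,
\begin{equation}\label{eq:fourier}
\Bigl|\E\bigl[e^{\ii N^2\ip{\Theta,\Omega(u_\s)}}\,1_{\{\xi(1)=0\}}\bigm|\cG\bigr]\Bigr|\le C_KN^{-(n-1)/2}\exp\bigl(-c_KN|\Theta|^{2/3}\bigr).
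\end{equation}
Consequently $\PP(\cF\mid\cG)\le C_KN^{-D/2}$.
\end{lemma}

\begin{proof}
We may assume $\Theta\ne0$. Since $u^\top\Theta u=0$, the vector $\Theta u(t)$ has two different entries whenever it is nonzero. Apply \eqref{eq:ND} at $g_\infty$, and use compactness of the sphere $|\Theta|=1$. We obtain, for each $\Theta$, neurons $i,j$ and an interval $I'$ of length $c_K$ in the first half of the window such that
\begin{equation}\label{eq:gap}
(e_i-e_j)\cdot\Theta u(t)\ge c_K|\Theta|\qquad(t\in I').
\end{equation}

Pack $I'$ with blocks of $m$ consecutive cells, where $m$ is chosen below. For each block put
\[
X=\sum_{k<l\text{ in the block}}\ip{\Theta,e_{s_k}\wedge e_{s_l}},\qquad \varphi=\E[e^{\ii X}\mid\text{the count vector of the block}].
\]
Condition on the count vectors of all blocks and on all spikes outside the blocks. Then $\xi(1)$ is determined, the blocks are independent, and $N^2\ip{\Theta,\Omega(u_\s)}$ is a constant plus the sum of their variables $X$. Take absolute values, and then use the second half of the window to bound the probability that $\xi(1)=0$. The left side of \eqref{eq:fourier} is at most
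\[
C_KN^{-(n-1)/2}\prod_{\text{blocks}}\E|\varphi|.
\]
There are at least $c_KN/m-2$ blocks. It thus suffices to find $m\le C_K|\Theta|^{-2/3}$ for which $\E|\varphi|\le1-c_K$.

Let $m$ be even, and number the cells of a block from $1$ to $m$. Then
\[
X-\E X=\sum_k\alpha_k\cdot\zeta_k+\sum_{k<l}\ip{\Theta,\zeta_k\wedge\zeta_l},\qquad \alpha_k=\tfrac12\Theta\Bigl(\sum_{l>k}p_l-\sum_{l<k}p_l\Bigr).
\]
The quadratic sum has $L^2$ norm at most $Cm|\Theta|$. Since $\alpha_k-\alpha_{k+1}=\frac12\Theta(p_k+p_{k+1})$, inequality \eqref{eq:gap} gives
\[
(\alpha_k-\alpha_{k+m/2})\cdot(e_i-e_j)\ge c_Km|\Theta|.
\]
Reveal the unordered pairs $\{s_k,s_{k+m/2}\}$, which determine the count vector. Each pair equals $\{i,j\}$ with probability at least $c$, and in that case both of its orders have conditional probability at least $c$. The orders of different pairs are conditionally independent. Hence the linear sum has expected conditional variance at least $c_Km^3|\Theta|^2$. The same is true of $X$ once $m$ exceeds a constant $m_K$, and conditioning only on the count vector can only increase this quantity.

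Let $X'$ be a conditionally independent copy of $X$ given the count vector. Changing one spike changes $X$ by at most $Cm|\Theta|$, so the bounded-differences inequality gives $\E(X-X')^4\le Cm^6|\Theta|^4$. For $m\ge m_K$, therefore,
\[
\E|\varphi|^2=\E\cos(X-X')\le1-c_Km^3|\Theta|^2+Cm^6|\Theta|^4.
\]
Choose $m$ so that $m^3|\Theta|^2$ is within a factor of two of a sufficiently small constant depending on $K$. This is possible with $m\ge m_K$ whenever $|\Theta|\le\eps_K$, for a suitable $\eps_K>0$, and it gives the required bound.

If $|\Theta|>\eps_K$, take $m=2$, and let $\Theta_{i'j'}$ be an entry of largest absolute value. With probability at least $c$, a block has count vector $e_{i'}+e_{j'}$. Then $X$ takes each of the values $\pm\frac12\Theta_{i'j'}$ with conditional probability at least $c$. Since $c\eps_K\le|\Theta_{i'j'}|\le\pi$, we again get $\E|\varphi|\le1-c_K$. This proves \eqref{eq:fourier}.

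Finally, write $g=(\rho,\Omega)$. When $\xi(1)=0$, admissibility shows that $N^2(\Omega(u_\s)-\Omega)$ has integer entries. Thus
\begin{equation}\label{eq:inv}
1_\cF=1_{\{\xi(1)=0\}}\,(2\pi)^{-\binom n2}\int_{[-\pi,\pi]^{\binom n2}}e^{\ii N^2\ip{\Theta,\Omega(u_\s)-\Omega}}\,d\Theta.
\end{equation}
Integrating \eqref{eq:fourier} gives the last claim.
\end{proof}

In all Gaussian expressions below, $\cH$, $L$, $W$ and $V$ are those of $g_\infty$, and the windows have endpoints $b/K$. Let $\omega$ be standard white noise on $\cH$. We use only finitely many of its linear functionals, namely $L\omega$ and $Y_b^\infty=\int_{I_b}\omega$. The Gaussian vector $L\omega$ has density $\phi_0=((2\pi)^d\det LL^*)^{-1/2}$ at the origin.

\begin{lemma}\label{lem:LLT}
For fixed $K$ and every bounded continuous function $f$ of $Y=(Y_1,\dots,Y_K)$,
\[
N^{D/2}\,\E[f(Y);\cF]\longrightarrow\phi_0\,\E[f(Y^\infty)\mid L\omega=0].
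\]
\end{lemma}

\begin{proof}
By L\'evy's continuity theorem for finite measures, it suffices to take $f(Y)=e^{\ii z\cdot Y}$. Insert \eqref{eq:inv} and substitute $\Theta=N^{-3/2}\Theta'$. When $\xi(1)=0$, the vector $Y$ is determined by the spikes outside $I_1$. By Lemma~\ref{lem:smooth}, the integrand multiplied by $N^{(n-1)/2}$ is therefore dominated by $C_K\exp(-c_K|\Theta'|^{2/3})$. So we may take the limit for each fixed $\Theta'$.

The phase in \eqref{eq:inv} is now $\sqrt N\,(0,\Theta')\cdot Lv+\sqrt N\ip{\Theta',\Omega(v)}$. Let $v'$ and $v''$ be the restrictions of $v$ to the two halves of the sequence. When $\xi(1)=0$ their integrals are opposite, so $\Omega(v)=\Omega(v')+\Omega(v'')$. Apply Lemma~\ref{lem:moments} to each half, and use the other half to bound the probability that $\xi(1)=0$. This gives
\[
N^{(n-1)/2}\,\E\bigl[\sqrt N|\Omega(v)|;\ \xi(1)=0\bigr]\le CN^{-1/2},
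\]
so the quadratic part of the phase may be dropped.

Next, write the indicator that the integer vector $N\xi(1)$ vanishes as a Fourier integral, with variable $N^{-1/2}\alpha$. The integrand becomes the characteristic function of $(Y,\sqrt NLv)$ at $(z,\alpha,\Theta')$. It is a product of $N$ factors. By \eqref{eq:char} its modulus is at most $\exp(-c(|\alpha|-C')_+^2)$, where $C'$ depends only on $z$ and $\Theta'$.

For piecewise smooth $h$, the variable $\sqrt N\int h\cdot v$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean tends to zero, and its variance tends to $\int h^\top\Sigma h=\|\Sigma h\|_u^2$. By the central limit theorem, $(Y,\sqrt NLv)$ converges in law to $(Y^\infty,L\omega)$. Dominated convergence now shows that the desired limit is
\[
(2\pi)^{-d}\int_{\R^d}\E\,e^{\ii z\cdot Y^\infty+\ii(\alpha,\Theta')\cdot L\omega}\,d\alpha\,d\Theta'=\phi_0\,\E[e^{\ii z\cdot Y^\infty}\mid L\omega=0].\qedhere
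\]
\end{proof}

\subsection{Controlling the weight}

We bound $Z$ by a quantity that ignores one window, and we use that window to obtain the factor $N^{-D/2}$.

\begin{lemma}\label{lem:UI}
There are $\eps,\delta>0$ such that
\[
\E\bigl[\exp\bigl((1+\eps)Z+\eps N\|\xi\|_\infty^2\bigr);\cF^\delta\bigr]\le CN^{-D/2}.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be as in \eqref{eq:stable}. We will choose $\eps\le\eta/2$ small and $K$ large, and then $\delta$ small. Put $R=\sum_bR_b$. By the Cauchy--Schwarz inequality, $N(\sum_br_b)^2\le R$. Together with \eqref{eq:chen}, this gives
\[
N\|\xi\|_\infty^2\le R,\qquad \Bigl(\sum_b|Y_b|\Bigr)^2\le R,\qquad N|\Omega(v)-\Omega(\bar v)|\le R/K,\qquad N|\Omega(v)|\le CR.
\]
Also $|\Omega(v)|=|\int\xi\wedge v|\le C\|\xi\|_\infty$. Hence \eqref{eq:fiber} gives $N|Lv|^2\le C\delta R$ on $\cF^\delta$. The primitive of $v-\bar v$ vanishes at the ends of the windows and has norm at most $2r_b$ on $I_b$. Integration by parts then gives $N|L(v-\bar v)|^2\le CR/K^2$.

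Let $b_*\in\{1,2\}$, and let $\hat v$ be $\bar v$ with its value on $I_{b_*}$ replaced by zero. Since $|Y_{b_*}|^2\le R/K$,
\[
N|L(\bar v-\hat v)|^2\le CR/K,\qquad N|\Omega(\bar v)-\Omega(\hat v)|\le CR/\sqrt K.
\]
Apply \eqref{eq:stable} to $\hat v$. On $\cF^\delta$ we obtain
\[
Z\le(1-\eta)\sum_{b\ne b_*}G_b+C(\delta+K^{-1/2})R,\qquad G_b=\tfrac12N\|\bar v\,1_{I_b}\|_u^2.
\]
For at least one choice of $b_*$ we have $R\le2\sum_{b\ne b_*}R_b$. On $\cF^\delta$ every event $A_b=\{|Y_b|\le2\delta\sqrt N\}$ occurs. So on $\cF^\delta$ the exponential in the lemma is at most
\[
\sum_{b_*=1}^2\ \prod_{b\ne b_*}\exp\bigl((1-\eta/2)G_b+\eps'R_b\bigr)1_{A_b},\qquad \eps'=C(\eps+\delta+K^{-1/2}).
\]
Each product depends only on the spikes outside $I_{b_*}$. By Lemma~\ref{lem:smooth} and independence, it suffices to bound the expectation of each factor uniformly in $N$. We can arrange that $4\eps'/\eta\le\eps_0$. By H\"older's inequality and Lemma~\ref{lem:moments}, it then suffices to prove that
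\begin{equation}\label{eq:G}
\E[e^{(1-\eta/4)G_b};A_b]\le C.
\end{equation}

We have $\sqrt{2G_b}=\sup_hX_h$, where $X_h=\sqrt N\ip{h1_{I_b},\bar v}_u$ and $h\in\cT$ ranges over the vectors with $\|h1_{I_b}\|_u=1$. Each $X_h$ is a linear function of $Y_b$, and so is a sum of independent centered terms bounded by $C\sqrt{K/N}$. Its variance is at most $1+C/K$, because $u$ varies by $O(1/K)$ on a window. On $A_b$ we have $\sqrt{2G_b}\le C\delta\sqrt{KN}$. For $r\ge0$ up to this bound, Bernstein's inequality gives
\[
\PP(X_h\ge r)\le\exp\Bigl(-\frac{r^2}{2(1+C/K+C\delta K)}\Bigr).
\]
Take a union bound over a fine net of vectors $h$, whose size depends only on $n$ and $\eta$. If $K$ is large and $\delta K$ is small, we get $\PP(G_b\ge y,\ A_b)\le Ce^{-(1-\eta/8)y}$ for all $y\ge0$. This implies \eqref{eq:G}. Since $K$ has now been fixed, the lemma follows.
\end{proof}

\subsection{The Gaussian integral}

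From now on $\eps$ and $\delta$ are fixed as in Lemma~\ref{lem:UI}, and $K$ is again a free parameter. Put
\[
Z_K=\sum_{b<b'}\ip{W,Y_b\wedge Y_{b'}},
\]
and define $Z_K^\infty$ in the same way from $Y^\infty$. The next lemma expresses a Gaussian integral through the Jacobian of a differential equation, in the manner of Gelfand and Yaglom \cite{GY}.

\begin{lemma}\label{lem:gauss}
For $\kappa\ge1$ sufficiently close to $1$, the number $J_\kappa=\det(L(I-\kappa V)^{-1}L^*)$ is positive, and
\[
\lim_{K\to\infty}\phi_0\,\E[e^{\kappa Z_K^\infty}\mid L\omega=0]=\bigl((2\pi)^dJ_\kappa\bigr)^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $v\in\cH$ with primitive $\xi$, define
\[
(V_Kv)(t)=\tfrac12\Sigma(t)W^\top\bigl(\xi(\tfrac{b-1}K)+\xi(\tfrac bK)\bigr)\qquad(t\in I_b).
\]
This operator has finite rank and tends to $V$ in norm. It satisfies $\ip{v',V_Kv}_u=\ip{\bar v',V\bar v}_u$. Let $P$ be the orthogonal projection onto $\ker L$. Then $PV_KP$ is self-adjoint. By Lemma~\ref{lem:stable}, the operator $I-\kappa PV_KP$ is positive definite for $\kappa$ near $1$ and $K$ large.

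Given $L\omega=0$, the noise $\omega$ is white noise on $\ker L$, and $Z_K^\infty=\frac12\ip{\omega,PV_KP\omega}_u$. Thus
\[
\E[e^{\kappa Z_K^\infty}\mid L\omega=0]=\det(I-\kappa PV_KP)^{-1/2}.
\]
Apply Jacobi's identity for complementary minors on the finite-dimensional space spanned by the ranges of $V_K$, $V_K^*$ and $L^*$. It gives
\[
\det(I-\kappa PV_KP)\,\det(LL^*)=\det(I-\kappa V_K)\,\det\bigl(L(I-\kappa V_K)^{-1}L^*\bigr).
\]
The last factor tends to $J_\kappa$. The operator $V_K$ is block triangular with respect to the windows, so
\[
\det(I-\kappa V_K)=\prod_{b=1}^K\det\Bigl(I_n-\frac\kappa2\Bigl(\int_{I_b}\Sigma\Bigr)W^\top\Bigr).
\]
The product of a symmetric and a skew-symmetric matrix has trace zero. Each factor is therefore $1+O(K^{-2})$, and the product tends to $1$. It follows that $J_\kappa\ge0$. Finally, $J_\kappa\ne0$ for $\kappa$ near $1$, because $J_1=J(g_\infty)\ne0$. Both claims follow.
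\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Lemma~\ref{lem:gauss} applies at any regular point, so $J>0$. We first show that
\begin{equation}\label{eq:limit}
N^{D/2}\,\E[e^Z;\cF^\delta]\longrightarrow\bigl((2\pi)^dJ(g_\infty)\bigr)^{-1/2}.
\end{equation}
Let $f_M(z)=e^{\min(z,M)}$. By Lemma~\ref{lem:UI}, replacing $e^Z$ by $f_M(Z)$ changes the left side by at most $Ce^{-\eps M}$.

Let $K$ be even. By \eqref{eq:chen}, $Z-Z_K=N\sum_b\ip{W,\Omega(v_b)}$. Split this sum at $b=K/2$, so that each part depends on only one half of the sequence. Lemma~\ref{lem:moments}, and Lemma~\ref{lem:smooth} applied with two windows, give
\[
N^{D/2}\,\E[|Z-Z_K|;\cF]\le CK^{-1/2}.
\]
Replacing $f_M(Z)$ by $f_M(Z_K)$ thus costs at most $Ce^MK^{-1/2}$.

By Hoeffding's inequality, $\PP(\|\xi\|_\infty>\delta)$ is exponentially small in $N$. Lemma~\ref{lem:LLT} and the convergence of $W$ now give
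\[
N^{D/2}\,\E[f_M(Z_K);\cF^\delta]\longrightarrow\phi_0\,\E[f_M(Z_K^\infty)\mid L\omega=0].
\]
By Lemma~\ref{lem:gauss} with a fixed $\kappa>1$, removing the truncation on the right costs at most $Ce^{-(\kappa-1)M}$ for large $K$. Let $N$, $K$ and $M$ tend to infinity in this order, and use Lemma~\ref{lem:gauss} with $\kappa=1$. This proves \eqref{eq:limit}. Statement (1) follows from \eqref{eq:limit}, \eqref{eq:tilt}, Lemma~\ref{lem:local} and the continuity of $J$.

For (2), put $c=\eps/(1+\eps)$. Since $e^z\le1+e^{(1+\eps)z}$, Lemmas~\ref{lem:smooth} and~\ref{lem:UI} give
\[
\E\bigl[e^{Z+cN\|\xi\|_\infty^2};\cF^\delta\bigr]\le CN^{-D/2}.
\]
By \eqref{eq:tilt} and (1), at most $Ce^{-cy^2}|\cF|$ members of $\cF^\delta$ have $\sqrt N\|\xi\|_\infty>y$. By Lemma~\ref{lem:local}, the sequences outside $\cF^\delta$ form a proportion at most $Ce^{-c'N}$ of the fiber. Since always $\|\xi\|_\infty\le2$, only $y\le2\sqrt N$ matters, and this proportion is absorbed by decreasing $c$.
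\end{proof}

\section{Cyclic biases}\label{sec:cyclic}

Unlike an ordering of the neurons, a bias matrix can contain cycles. We close with two effects of such cycles on the entropy.

\subsection{Broken symmetry}

\begin{proposition}
For every $n\ge3$ there are interior points of $\cO$ that have more than one optimal profile. At these points $S$ is not differentiable.
\end{proposition}

\begin{proof}
Take equal rates. With indices modulo $n$, put $\beta_{i,i+1}=-\beta_{i+1,i}=\eps$, and let all other biases be zero. By Lemma~\ref{lem:pad}, this is an interior point for small $\eps>0$. The data is invariant under cyclic relabeling of the neurons. A unique optimal profile would also be invariant, so it would be constant and have zero biases. Hence the optimal profile is not unique. Lemma~\ref{lem:EL} gives the last claim.
\end{proof}

\subsection{The cost of a cycle}

The center-of-mass vector of a sequence satisfies $\gamma_j=\sum_i\rho_i\beta_{ij}$ \cite[\S3.1]{Roth}. In \eqref{eq:split} we have $\mu_j=\rho_j\gamma_j$ and $\Omega^\circ_{ij}=\frac12\rho_i\rho_j\beta^\circ_{ij}$, where
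\[
\beta^\circ_{ij}=\beta_{ij}-(\gamma_j-\gamma_i)=\sum_k\rho_k(\beta_{ij}+\beta_{jk}+\beta_{ki}).
\]
This is the part of the bias that differences of centers of mass do not explain. Define the \emph{cyclicity} $\chi(g)$ to be the sum of the singular values of the matrix $A=[\sqrt{\rho_i\rho_j}\,\beta^\circ_{ij}]$.

For a profile with rates $\rho$, the deficit $H(\rho)-H(u)$ is the mutual information between the neuron and the position of a random spike. It is the analogue, for position within a sequence, of the information per spike of \cite{Ska}.

\begin{theorem}\label{thm:cost}
For every $n\ge2$ and every $g\in\cO$,
\[
H(\rho)-S(g)\ge\frac\pi2\,\chi(g).
\]
For each $n\ge3$ and each $\rho$, the constant $\pi/2$ is best possible.
\end{theorem}

\begin{proof}
We use the Lebedev--Milin inequality (see \cite{OPS}): a real trigonometric polynomial $h$ of period $1$ and mean zero satisfies $\log\int e^h\le\sum_{k\ge1}k|\hat h(k)|^2$. For a bounded probability density $f$ on $[0,1]$ we have $\int f\log f\ge\int fh-\log\int e^h$. Choose $\hat h(k)=\hat f(k)/|k|$ for $0<|k|\le m$, and let $m\to\infty$. This gives the well-known dual form
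\[
\int f\log f\ge\sum_{k\ge1}\frac{|\hat f(k)|^2}{k}.
\]

Let $u$ be optimal for $g$, and put $f_i=u_i/\rho_i$. Since $\sum_i\rho_if_i=1$,
\[
\beta^\circ_{ij}=\iint\operatorname{sign}(t'-t)\,(f_i(t)-1)(f_j(t')-1)\,dt\,dt'.
\]
Let $y_k,z_k\in\R^n$ be the coefficients of $(\sqrt{\rho_i}f_i)_i$ along $\sqrt2\cos2\pi kt$ and $\sqrt2\sin2\pi kt$. Evaluating the double integral on this basis gives
\[
A=\sum_{k\ge1}\frac{y_kz_k^\top-z_ky_k^\top}{\pi k}.
\]
The triangle inequality for the trace norm now yields
\[
\chi(g)\le\sum_{k\ge1}\frac{|y_k|^2+|z_k|^2}{\pi k}=\frac2\pi\sum_i\rho_i\sum_{k\ge1}\frac{|\hat f_i(k)|^2}{k}\le\frac2\pi\sum_i\rho_i\int f_i\log f_i=\frac2\pi\bigl(H(\rho)-S(g)\bigr).
\]

For sharpness, let $y,z$ be orthonormal vectors orthogonal to $(\sqrt{\rho_i})_i$, and put
\begin{equation}\label{eq:wave}
u_i(t)=\rho_i+\eps\sqrt{2\rho_i}\,(y_i\cos2\pi t+z_i\sin2\pi t).
\end{equation}
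This profile has $A=\eps^2(yz^\top-zy^\top)/\pi$, so $\chi=2\eps^2/\pi$. Its entropy is $H(\rho)-\eps^2+O(\eps^3)$.
\end{proof}

The theorem locates the coupling strength at which a balanced network first favors a nonconstant profile.

\begin{corollary}
Let $\rho$ be a positive probability vector, and let $W$ be skew-symmetric with $W\rho=0$. Let $\nu$ be the operator norm of $\widetilde W=[\sqrt{\rho_i\rho_j}\,w_{ij}]$. The constant profile maximizes $H(u)+\ip{W,\Omega(u)}$ among profiles with rates $\rho$ if and only if $\nu\le2\pi$.
\end{corollary}

\begin{proof}
Since $W\rho=0$, Theorem~\ref{thm:cost} gives
\[
\ip{W,\Omega(u)}=\tfrac14\sum_{i,j}\widetilde W_{ij}A_{ij}\le\tfrac14\nu\chi\le\frac\nu{2\pi}\bigl(H(\rho)-H(u)\bigr).
\]
This proves sufficiency. If $\nu>2\pi$, choose orthonormal $y,z$ in the range of $\widetilde W$ with $y^\top\widetilde Wz=\nu$. The profile \eqref{eq:wave} then improves on the constant profile by $(\nu/2\pi-1)\eps^2+O(\eps^3)$.
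\end{proof}

For $n=3$ this threshold is the critical temperature of the ABC model, established for equal rates in \cite{Ayy} and predicted for general rates in \cite[Conjecture~2.1]{BLS}.

Our proof of Theorem~\ref{thm:network} depends on having enough relabelings to move the data in an open cone of directions. For large $n$, the $n(n-1)$ relabeling parameters are too few to do this for biases of order three. We therefore leave the following question open.

\begin{question}
If all biases up to a fixed order $k\ge3$ are prescribed, is the optimal profile still unique for almost all obtainable values?
\end{question}

\end{document}
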